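# A Converse Theorem with Optimal Radius for Compositional Barrier Functions of Switched Impulsive Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Networks of switched impulsive systems, such as regional epidemics under pulse vaccination, are often too large for a direct search for a barrier function. Compositional methods search for local functions instead, but their conditions are only sufficient. We prove a converse. Consider a network with Lipschitz dynamics, uniformly separated impulses and a compact invariant product state space, which is unsafe as soon as one subsystem is. Suppose that it has a normalized global barrier function with slack $1/T$ in the flow inequality and safety margin $\varepsilon$. Then it has time-varying local barrier functions that can be computed independently of each other, each depending on a graph neighborhood of radius
$$O\Big(T+\frac{\log(1/\varepsilon)}{\log(e+\log(1/\varepsilon)/T)}\Big).$$
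This bound does not depend on the number of subsystems and is optimal up to a constant factor. For polynomial networks with periodic impulses and uniformly bounded local data, the functions are found by one sum-of-squares program of bounded size per subsystem. We apply the results to an epidemiological model.

## I. Introduction

Robots, power grids and vaccination programs combine continuous evolution with switches and impulses, and their states must avoid dangerous regions. A *barrier function* proves this through inequalities that can be checked without computing trajectories [2], [3].

Finding such a function becomes expensive in high dimensions. For interconnected systems, one therefore assembles it from functions attached to the subsystems [4]. Bieker et al. [1] did so for switched impulsive systems. Their main theorem combines time-independent local pseudo barrier functions, coupled through an irreducible gain matrix, into a weighted sum or maximum. A second, more restrictive theorem allows the local functions to be computed in parallel. Both results are sufficient conditions. They leave open whether a network that can be verified as a whole can also be verified locally.

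In this work, we answer this question for networks with Lipschitz dynamics and separated impulses that are unsafe as soon as one subsystem is. We let the local functions depend on time, an extension proposed in [1], and on the subsystems within graph distance $r$. The main theorem of [1] is contained in the case $r=0$. We prove that a global barrier function with positive slack and margin on a compact invariant product set can always be replaced by independent local ones. The replacement costs a factor $4$ in the slack and a factor $2$ in the margin. We determine the worst-case radius up to a constant factor, and it is independent of the size of the network.

Other compositional methods, based on contracts [5] or on monotonicity [6], also give sufficient conditions. The closest equivalence known to us is that of Cherkaoui Dekkaki et al. [7]: in continuous time, a given, sufficiently regular product set is invariant if and only if its factors are robustly invariant. It does not apply when no invariant product set separates the initial from the unsafe states. Converse barrier theorems [8]–[10] and completeness results for sum-of-squares (SOS) methods [11] produce functions of the entire state. For stability in discrete time, finite-step Lyapunov functions make small-gain conditions necessary [12], [13], but their inequalities involve several steps of the dynamics. Functions on overlapping neighborhoods have been used to approximate value functions under decay or discounting assumptions [14], [15]. We obtain exact infinitesimal inequalities and assume neither weak coupling nor spatial decay.

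Section II fixes the setting. Section III contains the converse theorem, the matching lower bound and the completeness of a parallel SOS test. Its proofs use a propagation estimate of Lieb–Robinson type [16], together with the value functions and smoothing familiar from converse Lyapunov and barrier theorems [10], [17]. Section IV treats the epidemiological model of [1].

## II. Theoretical Basics

### A. Barrier Functions

We write $\|\cdot\|$ for the maximum norm and read vector inequalities componentwise. Feedback laws are fixed and absorbed into the dynamics.

**Definition 1.** A *switched impulsive system* $\Sigma$ is given by
$$\dot x(t)=f_{\sigma(t)}(x(t))\quad(t\notin\Omega),\qquad x(t)=g(x^-(t),t)\quad(t\in\Omega),$$
where

- the maps $f_1,\dots,f_N$ are locally Lipschitz,
- $\sigma$ is an arbitrary right-continuous, piecewise constant switching signal, and
- $\Omega=\{t_1,t_2,\dots\}$ satisfies $t_k-t_{k-1}\ge\delta>0$, with $t_0=0$.

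Solutions are right-continuous, and a solution starting at time $s$ undergoes only the impulses after $s$. The state space $X\subseteq\mathbb R^n$ contains the initial set $X_0\neq\emptyset$ and the unsafe set $X_{\mathsf{unsafe}}$. As in [1], we assume that $g$ maps $X$ into $X$, and that the solutions starting in $X_0$ at time $0$ exist for all times and remain in $X$ together with their left limits.

The system is *safe* if none of these solutions meets $X_{\mathsf{unsafe}}$. A set is *invariant* if every solution that starts in it, at any time, remains in it.

The next definition is a time-varying, impulsive version of the vector barrier certificates of [18]. Recall that a matrix is *Metzler* if its off-diagonal entries are nonnegative.

**Definition 2.** Let $D\supseteq X$. Suppose that $B:[0,\infty)\times D\to\mathbb R^m$ agrees on each set $[t_{k-1},t_k)\times D$ with a function that is $C^1$ near $[t_{k-1},t_k]\times D$. Write $B^-$ for its left limit in time. Then $B$ is a *barrier function on $D$* if there are Metzler matrices $A_p$, nonnegative matrices $\Theta_k$ and $\eta\ge0$ such that, for all $t$, $p$ and $k$,
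$$B(0,x)\le0,\qquad x\in X_0,\tag{1a}$$
$$\max_l B_l(t,x)>0,\qquad x\in X_{\mathsf{unsafe}},\tag{1b}$$
$$\partial_tB+\partial_xB\,f_p(x)\le A_pB-\eta\mathbf 1,\qquad x\in D,\tag{1c}$$
$$B(t_k,g(x,t_k))\le\Theta_kB^-(t_k,x),\qquad x\in D.\tag{1d}$$
It is *scalar* if $m=1$. It has *slack* $\eta$ if, in addition, it is normalized by $B(t,x)-B(t,x')\le\mathbf 1$ for all $t$ and all $x,x'\in D$.

**Theorem 3.** *If $\Sigma$ has a barrier function, then $B(t,x(t))\le0$ along all solutions from $X_0$, and $\Sigma$ is safe. For this, it suffices that (1d) holds on the closure of $X\setminus X_{\mathsf{unsafe}}$ in $X$.*

*Proof.* Since $A_p$ is Metzler, $e^{A_pt}$ is nonnegative for $t\ge0$. By variation of constants, the inequalities
$$\dot c\le A_{\sigma}c\quad\text{a.e.},\qquad c(t_k)\le\Theta_kc^-(t_k)\tag{2}$$
therefore preserve $c\le0$ forward in time.

Let $c(t)=B(t,x(t))$, so that $c(0)\le 0$. If $c(t_{k-1})\le0$, then (1c) gives $c\le0$ on $[t_{k-1},t_k)$, and by (1b) the solution is safe there. Hence (1d) applies at $x^-(t_k)$ and gives $c(t_k)\le0$. The claim follows by induction. ∎

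### B. Interconnected Control Systems

**Definition 4.** The system $\Sigma$ is an *interconnection* of $M$ subsystems if $x=(x_1,\dots,x_M)$ and the components $f_{i,p}$ and $g_i$ depend on $x$ only through the $x_j$ with $j\in\mathcal N_1(i)$. Here $\mathcal N_1(i)$ consists of $i$ and its neighbors. We set
$$\mathcal N_0(i)=\{i\},\qquad \mathcal N_{l+1}(i)=\bigcup_{j\in\mathcal N_l(i)}\mathcal N_1(j),\qquad \mathcal N_l(S)=\bigcup_{i\in S}\mathcal N_l(i).$$

A subsystem that does not jump at $t_k$ has $g_i(x,t_k)=x_i$. The converse results use the following assumption.

**Assumption 5.** There is $L\ge1$ such that:

- $X=\prod_iX_i$, where each $X_i$ is compact and has diameter at most $1$.
- $X_{\mathsf{unsafe}}=\{x\in X: x_i\in X_{\mathsf{unsafe},i}\text{ for some }i\}$, with $X_{\mathsf{unsafe},i}\subseteq X_i$.
- The maps $f_p$ and $g(\cdot,t)$ are $L$-Lipschitz on $\mathbb R^n$, and $\|f_p\|\le L$.

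The diameter bound is a choice of units. If $X$ is invariant, the last item is needed only on $X$. Indeed, each scalar component can then be extended, as a function of its own arguments, by McShane's formula and truncation.

**Definition 6.** Let $d_i(x_i)$ be the distance from $x_i$ to $X_{\mathsf{unsafe},i}$, which is $\infty$ if this set is empty. Put
$$U_\varepsilon=\{x\in\mathbb R^n: d_i(x_i)<\varepsilon\text{ for some }i\}.$$
A barrier function on $D$ has *margin* $\varepsilon$ if (1b) holds on $D\cap U_\varepsilon$. The system is *$(T,\varepsilon)$-recovering* if

- (R1) no solution starting in $X_0$ at time $0$ meets $U_\varepsilon$, and
- (R2) no solution starting in $X$ at a time $s$ meets $U_\varepsilon$ at a time $t\ge s+T$.

**Remark 7.** The usual exponential barrier functions with a negative rate provide slack and margin automatically. Let $B$ be scalar and time-independent on $D=X$, with $A_p=\lambda<0$ and $\Theta_k=\theta\le1$. Let $X$ and $X_{\mathsf{unsafe}}\neq\emptyset$ be compact, and put $c=\min_{X_{\mathsf{unsafe}}}B>0$. Then $B-c/2$ satisfies (1a)–(1d) with $\eta=|\lambda|c/2$. It has a positive margin by continuity, and it can be normalized by scaling.

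## III. Safety Conditions for the Interconnected System

We first extend the local functions of [1] to neighborhoods.

**Definition 8.** Functions $B_1,\dots,B_M$ are *local pseudo barrier functions of radius $r$* if $(B_1,\dots,B_M)$ is a barrier function on $X$ and each $B_i$ depends only on $t$ and the $x_j$ with $j\in\mathcal N_r(i)$.

They are *independent with rate $\lambda$* if $A_p=\lambda I$, $\Theta_k=I$, and $B_i>0$ whenever $x_i\in X_{\mathsf{unsafe},i}$.

In the independent case, the conditions on $B_i$ involve only the states indexed by $\mathcal N_{r+1}(i)$ and no other function $B_j$. The global certificate is then $\max_iB_i$.

**Remark 9.** Both cases of [1, Thm. 8] follow from Theorem 3 with $r=0$. There, $\hat B=(\hat B_i(x_i))_i$ satisfies (1c) with a constant Metzler matrix $A$ and $\eta=0$. It satisfies (1d) with $\Theta_k=I$ on the closure of the safe set.

In the max case, take $B=\hat B$. In the sum case, $\hat B\le c^0$ on $X_0$ and $\hat B>c^1$ on $X_{\mathsf{unsafe}}$, and a positive left eigenvector $\xi$ of $A$ satisfies $\xi^\top c^0\le0\le\xi^\top c^1$. Take $B=\hat B-e^{At}c^0$. The initial, flow and jump inequalities carry over, and $\xi^\top B>0$ on $X_{\mathsf{unsafe}}$ gives (1b). Irreducibility is not used.

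For $T\ge1$ and $0<\varepsilon\le1$, define
$$\rho(T,\varepsilon)=T+\frac{\log(1/\varepsilon)}{\log\big(e+\log(1/\varepsilon)/T\big)}.$$

**Theorem 10.** *Let Assumption 5 hold, let $T\ge1$ and $0<\varepsilon\le1$, and put*
$$v=L(3+2/\delta),\qquad r=\lceil4v\,\rho(T,\varepsilon)\rceil .$$

1) *If $\Sigma$ has a barrier function with slack $1/T$ and margin $\varepsilon$ on a closed invariant set $D\supseteq X$, then $\Sigma$ is $(T,\varepsilon)$-recovering.*

2) *If $\Sigma$ is $(T,\varepsilon)$-recovering, then it has independent local pseudo barrier functions of radius $r$ with rate $-1/T$, slack $1/(4T)$ and margin $\varepsilon/2$. It also has a scalar barrier function on $X$ with this slack and margin.*

*In particular, if $X$ is invariant, the following are equivalent:*

- *(i) $\Sigma$ has a scalar barrier function on $X$ with positive slack and margin.*
- *(ii) $\Sigma$ has local pseudo barrier functions with positive slack and margin.*
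- *(iii) $\Sigma$ has independent local pseudo barrier functions with positive slack and margin.*
- *(iv) $\Sigma$ is $(T,\varepsilon)$-recovering for some $T$ and $\varepsilon$.*

The radius $r$ depends neither on $M$, nor on the graph, nor on the dimensions of the subsystems.

*Proof.* The equivalences follow from 1), applied with $D=X$, and 2).

**Part 1).** Theorem 3 and the margin give (R1). For (R2), let $x$ start in $X$ at time $s$, and let $t\ge s+T$. Extend its switching signal to $[0,\infty)$, and let $y$ be a solution from $X_0$ with this signal. On $[t-T,t]$, define
$$\alpha(u)=\frac{u-t+T}{T},\qquad c(u)=\alpha(u)B(u,x(u))+(1-\alpha(u))B(u,y(u)).$$
Both solutions stay in $D$. By (1c) and the normalization,
$$\dot c\le A_\sigma c-\tfrac1T\mathbf 1+\tfrac1T\big(B(u,x(u))-B(u,y(u))\big)\le A_\sigma c .$$
The jump inequality in (2) holds as well, because (1d) is linear in $B$. Theorem 3 gives $c(t-T)\le0$. Hence $B(t,x(t))=c(t)\le0$, and so $x(t)\notin U_\varepsilon$.

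**Part 2).** Fix a nonempty set $S$ of subsystems and put $J=\mathcal N_r(S)$. We construct a scalar function $B_S(t,x_J)$ that is positive whenever $d_i(x_i)\le\varepsilon/2$ for some $i\in S$. The choices $S=\{i\}$ will give the local functions, and $S=\{1,\dots,M\}$ the scalar one.

The *truncated system* has the state $z=(z_j)_{j\in J}$ and treats the remaining states as an input:
$$\dot z=f_{J,\sigma}(z,w),\qquad z(t_k)=g_J(z^-(t_k),w^-(t_k),t_k).$$
Here $w$ is right-continuous and piecewise constant, with values in $\prod_{j\notin J}X_j$. Write $X_J=\prod_{j\in J}X_j$.

*Step 1: Propagation.* Put $b=\log(1/\varepsilon)$, $q=e+b/T$ and $a=q^{-(r+1)}$. Since $\log q\ge 1$ and $v\ge3$,
$$(r+1)\log q\ge4v(T+b)\ge vqT+\log(4/\varepsilon).$$
Thus $ae^{vqT}\le\varepsilon/4$.

Let $z$ be a truncated solution and $x$ a solution of $\Sigma$, both starting at time $t$ with the same switching signal. Suppose that $x(t)\in X$ and $\|z(t)-x_J(t)\|\le a$. We claim that
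$$\|z_i(s)-x_i(s)\|\le\varepsilon/4\qquad(i\in S,\ t\le s\le t+2T).\tag{3}$$
For $j\in J$, let $l(j)$ be the least $l$ with $j\in\mathcal N_l(S)$. Define
$$E=\max\Big\{a\big(1+\operatorname{dist}(x,X)\big),\ \max_{j\in J}q^{-l(j)}\|z_j-x_j\|\Big\}.$$
Then $E(t)\le a$. Let $j\in J$ and $j'\in\mathcal N_1(j)$.

- If $j'\in J$, then $l(j')\le l(j)+1$, so $\|z_{j'}-x_{j'}\|\le q^{l(j)+1}E$.
- If $j'\notin J$, then $l(j)=r$, so $\|w_{j'}-x_{j'}\|\le1+\operatorname{dist}(x,X)\le q^{l(j)+1}E$.

The values of $f_{j,p}$, and those of $g_j$, in the two systems therefore differ by at most $Lq^{l(j)+1}E$. Moreover, $\operatorname{dist}(x,X)$ grows at rate at most $L$ during flows. At an impulse it grows at most by the factor $L$, since $g$ maps $X$ into $X$.

Consequently, $E(s)\le E(s_0)+Lq\int_{s_0}^sE$ between impulses, and $E\le LqE^-$ at impulses. The interval $(t,t+2T]$ contains at most $1+2T/\delta$ impulses. Gronwall's inequality, $Lq\le e^{Lq}$ and $T\ge1$ give
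$$E(s)\le a\,e^{Lq(2T+1+2T/\delta)}\le ae^{vqT}\le\varepsilon/4 .$$
Since $l(i)=0$ for $i\in S$, this proves (3).

*Step 2: A value function.* Let
$$h(z)=\max_{i\in S}\min\{1,\max\{0,\,3-4d_i(z_i)/\varepsilon\}\}.$$
This function is $(4/\varepsilon)$-Lipschitz. It equals $1$ if $d_i\le\varepsilon/2$ for some $i\in S$, and it vanishes if $d_i\ge3\varepsilon/4$ for all $i\in S$.

Let $Z=\{z:\operatorname{dist}(z,X_J)<a\}$. As $X$ is a product, every point of $X_J$ extends to a point of $X$. Hence (3) and (R2) imply, for every truncated solution,
$$z(t)\in Z\quad\Longrightarrow\quad h(z(s))=0\ \text{ for }s\in[t+T,t+2T].\tag{4}$$
For arbitrary $z$, define
$$V(t,z)=\sup_{\sigma,w}\ \sup_{t\le s\le t+T}e^{(s-t)/T}h(z(s)),$$
where $z(\cdot)$ is the truncated solution with $z(t)=z$. Then $h\le V\le e$. By (3) and (R1), $V(0,x_J)=0$ for $x\in X_0$.

Two truncated solutions with the same inputs separate at most by the factor $e^{vT}$ in time $T$. Therefore $V(t,\cdot)$ is Lipschitz with constant $K_0=4e^{1+vT}/\varepsilon$.

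Let $z\in Z$ and $t\le t'\le t+T$. By (4), the horizon $t+T$ in the definition of $V$ may be replaced by $t'+T$. Splitting the inputs at $t'$ yields
$$V(t,z)=\sup_{\sigma,w}\max\Big\{\sup_{t\le s\le t'}e^{(s-t)/T}h(z(s)),\ e^{(t'-t)/T}V(t',z(t'))\Big\}.\tag{5}$$
Suppose that $(t,t']$ contains no impulse, and put $u=t'-t$. Then $\|z(s)-z\|\le Lu$ on $[t,t']$. Using $h\le V(t',\cdot)$ in (5), we obtain
$$V(t',z)-K_0Lu\le V(t,z)\le e^{u/T}\big(V(t',z)+K_0Lu\big).$$
So $V$ is $K$-Lipschitz on each set $[t_{k-1},t_k)\times Z$, where $K$ depends only on $L,\delta,T,\varepsilon$.

Now use constant inputs $p,w$ in (5). Letting $t'\downarrow t$ shows that
$$\partial_tV+\partial_zV\,f_{J,p}(z,w)\le-V/T\tag{6}$$
wherever $V$ is differentiable in $(t_{k-1},t_k)\times Z$, which is almost everywhere. Letting $t\uparrow t'=t_k$ shows that
$$V(t_k,g_J(z,w,t_k))\le V^-(t_k,z),\qquad z\in Z.\tag{7}$$

*Step 3: Smoothing.* Put $\zeta=\big(20(1+T+T/\delta)\big)^{-1}$. Choose $0<\kappa<\min\{a,\delta/4\}$, depending only on $L,\delta,T,\varepsilon$, such that
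$$K\kappa(4+L+2/\delta)\le\zeta/2 .$$
Let $\phi$ be a smooth probability density with compact support in the open unit ball of the $(t,z)$-space. Let $\psi_k$ be the increasing affine map of $[t_{k-1},t_k]$ onto $[t_{k-1}+\kappa,t_k-\kappa]$. For $t\in[t_{k-1},t_k)$, set
$$W(t,z)=\int V(\psi_k(t)+\kappa u,\ z+\kappa y)\,\phi(u,y)\,du\,dy .$$
For $z\in X_J$, only values of $V$ on $(t_{k-1},t_k)\times Z$ enter. Replacing the other values by zero, the formula defines a smooth function of all $(t,z)$.

On $X_J$, we have $0\le W\le e$ and $|W-V|\le2K\kappa$, and the same holds for the left limits. Let $x\in X$. Since $g(x,t_k)\in X$, inequality (7) gives
$$W(t_k,g_J(x,t_k))\le W^-(t_k,x_J)+\zeta/2 .$$
Next, average (6) against $\phi$, taking for $w$ the components of $x$ outside $J$. Two errors arise. The bound $|\psi_k'-1|\le2\kappa/\delta$ contributes at most $2K\kappa/\delta$. Replacing $f_{J,p}(x_J+\kappa y,w)$ by $f_{J,p}(x)$ contributes at most $KL\kappa$. Hence
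$$\partial_tW+\partial_zW\,f_{J,p}(x)\le-W/T+\zeta/2 .$$

*Step 4: The barrier function.* For $t\in[t_{k-1},t_k)$, define
$$B_S(t,x)=\frac13\Big(W(t,x_J)+\zeta\,\frac{t-t_{k-1}}{t_k-t_{k-1}}-\frac9{10}\Big).$$
The middle term drops by $\zeta$ at each impulse and absorbs the smoothing error there. At each time, the values of $B_S$ on $X$ differ by at most $e/3<1$. Since $\zeta\le1/40$, Steps 2 and 3 give, for $x\in X$,
$$\begin{aligned}
B_S(0,x)&\le-\zeta/6&&\text{if }x\in X_0,\\
B_S(t,x)&\ge\zeta/6&&\text{if }d_i(x_i)\le\varepsilon/2\text{ for some }i\in S,\\
B_S(t_k,g(x,t_k))&\le B_S^-(t_k,x)-\zeta/6 .
\end{aligned}\tag{8}$$
Finally, $W\ge3B_S+9/10-\zeta$, and therefore
$$\partial_tB_S+\partial_xB_S\,f_p\le-\frac{B_S}{T}-\frac{9/10-\zeta(1+T/2+T/\delta)}{3T}\le-\frac{B_S}{T}-\frac1{4T}.\tag{9}$$
These are the required inequalities. ∎

**Remark 11.** No small-gain condition appears in [1] or in Definition 2. Part 1) shows that a positive slack on an invariant set nevertheless has a dynamical price: all solutions in that set must become safe within a uniform time, whatever the gains are. Part 2) shows that there is no further obstruction, and it does not need $X$ to be invariant. Coupling gains between the local functions can thus be traded for a larger radius.

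The next theorem shows that the radius has the right order in both parameters simultaneously.

**Theorem 12.** *Let $T\ge4$ and $0<\varepsilon\le1/64$. There is a path of scalar affine subsystems with two modes that has the following properties.*

1) *Assumption 5 holds with $L=2$ and $\delta=1$, the set $X$ is invariant, and the system is $(T,\varepsilon)$-recovering.*

2) *For $r<\rho(T,\varepsilon)/8$, there are no local pseudo barrier functions of radius $r$, even with arbitrary gains and without slack or margin.*

3) *For such $r$, no sum $\sum_iB_i(t,x_{\mathcal N_r(i)})$ is a scalar barrier function.*

By Theorem 10, this system has a scalar barrier function with slack $1/(4T)$ and margin $\varepsilon/2$. As $\rho(4T,\varepsilon/2)\le5\rho(T,\varepsilon)$, the radius is also optimal in terms of the slack and margin of the global function.

*Proof.* Let $Y$ be a Poisson variable with mean $u=T/2$. Let $\ell$ be the largest integer with $\Pr(Y\ge\ell)\ge8\varepsilon$. We first show that
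$$\ell\ge\rho(T,\varepsilon)/8.\tag{10}$$
Cantelli's inequality gives $\Pr(Y\ge u/2)\ge u/(u+4)\ge1/3$. Hence $\ell\ge T/4\ge1$.

With $b$ and $q$ as in Step 1, put $m=\lfloor b/(2\log q)\rfloor$. If $m\ge1$, then $Y$ is a sum of $m$ independent Poisson variables. Each is positive with probability $1-e^{-u/m}\ge(1+m/u)^{-1}\ge 1/q$. Thus
$$\Pr(Y\ge m)\ge q^{-m}\ge\sqrt\varepsilon\ge8\varepsilon .$$
In either case $\ell\ge m$, so $b/\log q\le2\ell+2\le4\ell$. Together with $T\le4\ell$, this proves (10).

Index the subsystems by $-\ell,\dots,\ell$, and let $X_i=[-\frac12,\frac12]$ and $X_0=\{0\}$. A state is unsafe if $|x_0|\ge\varepsilon$, where $x_0$ is the middle component. The impulses occur at $t_k=kT$ and reset the whole state to $0$. The two modes are
$$\begin{aligned}
\text{mode 1:}\quad&\dot x_{\pm\ell}=\tfrac12-x_{\pm\ell},\qquad\dot x_j=0\quad(|j|<\ell),\\
\text{mode 2:}\quad&\dot x_{\pm\ell}=0,\qquad\dot x_{\pm j}=x_{\pm(j+1)}-x_{\pm j}\quad(0<j<\ell),\qquad\dot x_0=\tfrac12(x_1-x_{-1})-x_0 .
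\end{aligned}$$
Each component is either constant or moves toward a value in $[-\frac12,\frac12]$. Hence $X$ is invariant, and the bounds with $L=2$ hold on $X$. The states with $x_0=0$ and $x_j=x_{-j}$ for all $j$ form an invariant set. It contains $X_0$, and every solution enters it within time $T$. This proves 1).

Let $c=(1-1/e)/2>1/4$. Let $y^\pm$ be the state whose component $\pm\ell$ equals $c$ and whose other components vanish. At time $1$, the state $0$ is reached in mode 2, and $y^++y^-$ is reached in mode 1. Every barrier function is nonpositive at both points at that time.

If $r<\rho(T,\varepsilon)/8$, then by (10) no set $\mathcal N_r(i)$ contains both $\ell$ and $-\ell$.

- For local pseudo barrier functions, each $B_i(1,y^+)$ therefore equals $B_i(1,0)$ or $B_i(1,y^++y^-)$. So $B(1,y^+)\le0$.
- For a sum, $B(1,y^+)+B(1,y^-)=B(1,0)+B(1,y^++y^-)\le0$. So one of the two terms on the left is nonpositive.

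Start at time $1$ from a state $y^\pm$ with $B(1,y^\pm)\le0$, and use mode 2 for a time $u$. No impulse occurs, since $1+u<T$. By (2), $B$ stays nonpositive. On the other hand, solving the chain successively gives
$$|x_0(1+u)|=\tfrac c2\Pr(Y\ge\ell)\ge\varepsilon .$$
This contradicts (1b). ∎

**Remark 13.** Two hypotheses of Theorem 10 cannot be dropped. First, letting $T\to\infty$ in Theorem 12 shows that safety with a fixed margin does not bound the radius.

Second, the form of the unsafe set matters. Consider two uncoupled subsystems on $[-\frac12,\frac12]$,
$$\dot x_1=-x_1+p/2,\qquad\dot x_2=-x_2-p/2,\qquad p\in\{-1,1\},$$
with $X_0=\{0\}$ and $g$ the identity. Let a state be unsafe if *both* components are at least $1/4$. The function $(x_1+x_2)/2-1/8$ is a barrier function with slack $1/8$. However, $(c,-c)$ and $(-c,c)$ are both reachable at time $1$. Local pseudo barrier functions of any radius would therefore be nonpositive at the unsafe state $(c,c)$.

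We now turn Theorem 10 into a complete parallel test. Let $t_k=k\tau$, let $g$ be independent of time, and let $X_0=\prod_iX_{0,i}$. Suppose that all sets are described by polynomial inequalities and that the dynamics are polynomial on $X$.

For a set $\{q_1\ge0,\dots,q_m\ge0\}$, an *SOS certificate of degree $d$* for a polynomial $F$ is an identity $F=s_0+\sum_ls_lq_l$. Here the $s_l$ are sums of squares and all terms have degree at most $d$.

The program $\mathsf P_i(r,d)$ asks for a polynomial $P_i(u,x_{\mathcal N_r(i)})$ of degree at most $d$, and for SOS certificates of degree $d$ for
$$\begin{aligned}
&-P_i(0,x)&&\text{on }X_0,\\
&P_i(u,x)-1&&\text{on }[0,\tau]\times\{x\in X:x_i\in X_{\mathsf{unsafe},i}\},\\
&-\partial_uP_i-\partial_xP_i\,f_p-P_i/T&&\text{on }[0,\tau]\times X,\text{ for all }p,\\
&P_i(\tau,x)-P_i(0,g(x))&&\text{on }X .
\end{aligned}\tag{11}$$
Only the variables $u$ and $x_j$, $j\in\mathcal N_{r+1}(i)$, are used, and $[0,\tau]$ is described by $u(\tau-u)\ge0$. The second line is omitted if $X_{\mathsf{unsafe},i}$ is empty. This is a semidefinite program.

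**Theorem 14.** *Consider a class of such networks that satisfy Assumption 5 with common $L$ and $\tau$. Assume that:*

- *the numbers $|\mathcal N_1(i)|$ and the degrees and coefficients of $f_{i,p}$ and $g_i$ are uniformly bounded, and*
- *the descriptions of $X_i$, $X_{0,i}$ and $X_{\mathsf{unsafe},i}$ come from a fixed finite list, and each includes a ball constraint.*

*If the programs $\mathsf P_i(r,d)$ are feasible for all $i$, then the network is safe. Conversely, fix $T\ge1$ and $0<\varepsilon\le1$, and take $r$ from Theorem 10 with $\delta=\tau$. There is a degree $d$, independent of $M$, such that all programs $\mathsf P_i(r,d)$ are feasible for every $(T,\varepsilon)$-recovering network in the class.*

*Proof.* Solutions of the programs give independent local pseudo barrier functions $B_i(t,x)=P_i(t-t_{k-1},x)$ on $[t_{k-1},t_k)$. So Theorem 3 proves the first claim.

For the converse, the function $V$ of Step 2 is $\tau$-periodic in time, and hence so is $B_{\{i\}}$. It is therefore given by one smooth function of $(u,x_J)$ with $u\in[0,\tau]$. By (8) and (9), this function satisfies the initial, unsafe, flow and jump inequalities with room at least $\zeta/6$.

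The number of its variables is uniformly bounded, because $|\mathcal N_{r+1}(i)|$ is. Fix one density $\phi$ for each dimension. The derivatives up to order two are then bounded in terms of $\kappa$, $\tau$ and the dimension.

By the Arzelà–Ascoli theorem, the functions of a given dimension form a relatively compact subset of $C^1$ on a fixed box containing all sets $[0,\tau]\times X_J$. Polynomials are dense in this space. Hence there is a *finite* set of polynomials that contains, for every network in question and every $i$, an approximation of $B_{\{i\}}$ satisfying the four inequalities with room $\zeta/12$.

Multiply this approximation by $24/\zeta$. All polynomials in (11) are then at least $1$ on their sets. Their degrees and coefficients are uniformly bounded, and only finitely many set descriptions occur. The quadratic module of each description is Archimedean, owing to the ball constraints.

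It remains to apply the effective Positivstellensatz of Nie and Schweighofer [19, Thm. 6]. It states that, for a fixed Archimedean description of a nonempty set, a polynomial $F$ with minimum $F^*>0$ on the set has an SOS certificate whose degree is bounded in terms of $\deg F$ and the ratio of the largest absolute coefficient of $F$ to $F^*$. This gives a common degree $d$. ∎

For a bounded number of modes, the test thus consists of $M$ independent programs of bounded size. By Theorem 10, it succeeds whenever a global barrier function with slack $1/T$ and margin $\varepsilon$ exists on a closed invariant set containing $X$. The degree supplied by the proof is very large, and we make no claim about practical running times.

## IV. Epidemiological Example

We consider the pulse vaccination model studied in [1]. The susceptible, infectious and recovered populations of patch $i$ obey
$$\begin{aligned}
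\dot S_i&=m_i-\beta_{i,\sigma}S_iI_i-\mu_iS_i+\textstyle\sum_ja_{ij}S_j,\\
\dot I_i&=\beta_{i,\sigma}S_iI_i-(\mu_i+\nu_i)I_i+\textstyle\sum_jb_{ij}I_j,\\
\dot R_i&=\nu_iI_i-\mu_iR_i+\textstyle\sum_jc_{ij}R_j .
\end{aligned}$$
At the times $k\tau$, a fraction $\pi_i$ of $S_i$ is moved to $R_i$. All rates are nonnegative, except for the diagonal migration rates, which are nonpositive. A patch is unsafe if $I_i\ge I^*>0$.

Assume that the rates and the numbers of neighbors are bounded independently of $M$, and that the initial sets are as in Theorem 14. Assume further that $m_i\le m$, $\beta_{i,p}\le\beta$, $\mu_i\ge\mu$, $\nu_i\ge\nu$, $\pi_i\ge\pi>0$, and
$$\sum_{j\ne i}\max\{a_{ij},b_{ij},c_{ij}\}\le\alpha<\mu,\qquad\frac{\beta m\tau}{\pi}<\mu+\nu-\alpha .\tag{12}$$

Fix $H\ge\max\{m/(\mu-\alpha),I^*\}$, and let
$$X_i=\{S_i,I_i,R_i\ge0,\ S_i+I_i+R_i\le H\}.$$
The dynamics preserve nonnegativity, and pulses preserve the population of each patch. The largest patch population $\bar n$ has upper Dini derivative at most $m-(\mu-\alpha)\bar n$. Hence $X$ is invariant, and Assumption 5 holds after dividing all states by $H$.

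Let $\bar S=\max_iS_i$ and $\bar I=\max_iI_i$. Between pulses, $\bar S$ grows at rate at most $m$, and each pulse multiplies it by at most $1-\pi$. After $k$ pulses, therefore,
$$\bar S\le(1-\pi)^kH+m\tau/\pi .$$
The upper Dini derivative of $\bar I$ is at most $(\beta\bar S-\mu-\nu+\alpha)\bar I$. By (12), $\bar I$ decays exponentially after a fixed number of pulses. So there is $T\ge1$, independent of $M$, such that every solution in $X$ satisfies $\bar I\le I^*/2$ from time $T$ after its start. This is (R2) for all $\varepsilon\le I^*/(2H)$.

The remaining question is whether the transient outbreak from $X_0$ crosses the threshold. For these $\varepsilon$, Theorem 14 shows that the local programs certify *every* network in this family whose infections stay below $I^*-H\varepsilon$. Their size is independent of $M$, and their radius is $O\big(\log(1/\varepsilon)/\log\log(1/\varepsilon)\big)$ as $\varepsilon\to0$.

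By contrast, the time-independent conditions of [1, Thm. 8] on this state space remain valid when the pulses are removed. They cannot certify a network that is safe only because of the vaccination.

## V. Conclusion

We proved a converse for the compositional construction of barrier functions in switched impulsive networks. Under Assumption 5, every global barrier function with positive slack and margin on a closed invariant set containing the state space yields independent local ones. Their radius does not grow with the network and is optimal up to a constant factor. For uniformly bounded polynomial data with periodic impulses, a parallel SOS test of linear total size finds them.

Our converse does not cover global barrier functions whose inequalities are known only on a non-invariant set. Other open questions are realistic degree bounds and a converse for unsafe sets that constrain distant subsystems jointly, which by Remark 13 requires a different notion of local certificate.

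## References

[1] K. Bieker, H. Kussaba, P. Scholl, J. Jung, A. Swikir, S. Haddadin, G. Kutyniok, "Compositional construction of barrier functions for switched impulsive systems," *IEEE CDC*, 2024. arXiv:2407.20084.

[2] S. Prajna, A. Jadbabaie, G. J. Pappas, "A framework for worst-case and stochastic safety verification using barrier certificates," *IEEE Trans. Autom. Control* 52, 2007.

[3] H. Kong, F. He, X. Song, W. N. N. Hung, M. Gu, "Exponential-condition-based barrier certificate generation for safety verification of hybrid systems," *CAV*, 2013.

[4] P. Jagtap, A. Swikir, M. Zamani, "Compositional construction of control barrier functions for interconnected control systems," *HSCC*, 2020.

[5] Y. Chen, J. Anderson, K. Kalsi, A. D. Ames, S. H. Low, "Safety-critical control synthesis for network systems with control barrier functions and assume-guarantee contracts," arXiv:1911.03452.

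[6] A. Alavi, M. Zamani, S. Jafarpour, "Data-driven compositional safety verification of interconnected monotone systems," arXiv:2609.19396, 2026.

[7] O. Cherkaoui Dekkaki, S. Belamfedel Alaoui, O. Reynaud, M. Maghenem, A. Iovine, A. Saoud, "Invariance is compositional for continuous-time systems: From sleekness to Lebesgue density," arXiv:2609.36539, 2026.

[8] S. Ratschan, "Converse theorems for safety and barrier certificates," *IEEE Trans. Autom. Control* 63, 2018.

[9] J. Liu, "Converse barrier functions via Lyapunov functions," *IEEE Trans. Autom. Control* 67, 2022.

[10] M. Maghenem, R. G. Sanfelice, "On the converse safety problem for differential inclusions: Solutions, regularity, and time-varying barrier functions," *IEEE Trans. Autom. Control* 68, 2023.

[11] H. Wu et al., "On completeness of SDP-based barrier certificate synthesis over unbounded domains," arXiv:2312.15416.

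[12] R. Geiselhart, F. R. Wirth, "Relaxed ISS small-gain theorems for discrete-time systems," arXiv:1406.3224.

[13] N. Noroozi, A. Mironchenko, F. R. Wirth, "A relaxed small-gain theorem for infinite networks," arXiv:2011.10876.

[14] M. Sperl, L. Saluzzi, L. Grüne, D. Kalise, "Separable approximations of optimal value functions under a decaying sensitivity assumption," arXiv:2304.06379.

[15] G. Qu, A. Wierman, N. Li, "Scalable reinforcement learning for multiagent networked systems," *Oper. Res.* 70, 2022.

[16] E. H. Lieb, D. W. Robinson, "The finite group velocity of quantum spin systems," *Commun. Math. Phys.* 28, 1972.

[17] Y. Lin, E. D. Sontag, Y. Wang, "A smooth converse Lyapunov theorem for robust stability," *SIAM J. Control Optim.* 34, 1996.

[18] A. Sogokon, K. Ghorbal, Y. K. Tan, A. Platzer, "Vector barrier certificates and comparison systems," *FM*, 2018.

[19] J. Nie, M. Schweighofer, "On the complexity of Putinar's Positivstellensatz," *J. Complexity* 23, 2007.
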